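\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{\bf A Short Proof That Gaussian Multipliers Support GENP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short self-contained proof of the theorem of Pan, Qian and Yan that
a Gaussian multiplier is likely to make Gaussian elimination with no pivoting
and block Gaussian elimination locally safe. One random test vector yields the
nonsingularity of the blocks and the bounds on their norms and inverses. We
factor no matrix and import no estimate for random matrices.
\end{abstract}

\section{Introduction}\label{sintro}

Gaussian elimination with no pivoting (hereafter {\em GENP}) can meet a zero or
tiny pivot even if its input is orthogonal, and block elimination can likewise
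meet an ill conditioned pivot block. Row interchanges are the usual cure, but
they cost data movement. Pan, Qian and Yan \cite{PQY13}, \cite{PQY15} justified
another cure. Multiply a well conditioned matrix $A$ of full rank by a Gaussian
matrix $H$. Then the square leading blocks of $AH$ are nonsingular with
probability 1, and they and all pivot blocks are likely to be well conditioned.

The simplest earlier proof known to us is that of Pan and Zhao
\cite[Theorem 4.3 and Corollary 4.1]{PZ17}. Besides the algebra of Schur
complements it has four parts.
\begin{enumerate}
\item The leading blocks are nonsingular because a proper algebraic variety has
measure 0.
\item The SVD of the first $k$ rows of $A$ reduces the $k$th leading block to a
square Gaussian matrix.
\item The inverse of that matrix is bounded by quoting
\cite[Theorem 3.3]{SST06} or \cite{CD05}.
\item The norm of a Gaussian matrix is bounded by quoting
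\cite[Theorem II.7]{DS01}, which rests on Gaussian comparison and concentration
inequalities.
\end{enumerate}
We replace all four, including the quoted theorems, by a one-line lemma and the
two paragraphs that prove Theorem \ref{thprod}. There we apply the product
itself to a random vector. We invert nothing, and so nonsingularity is a special
case of the tail bound. We only need a lower bound on one variance, and so no
reduction to a Gaussian matrix is required. The same vector bounds the norm.

Our bound on the inverses of the leading blocks is that of \cite{PZ17}, with the
same constant $2.35$, and our norm bound has the same order. For a pivot block
we obtain more, because the estimate depends on its size and not on its
position. For the reciprocals of the $n$ pivots of GENP this replaces a factor
$n^{3/2}$ by $n$. In the Appendix, which the proof does not need, we lower
$2.35$ to the optimal constant 1, again by elementary means.

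The random test vector and the conditioning on a hyperplane are due to Sankar,
Spielman and Teng \cite[Section 3]{SST06}. Part (i) of Theorem \ref{thprod} is
their argument, recast for a product and without inverses, in the manner of the
distance bounds of \cite{RV08}. Part (ii) is in the spirit of norm bounds by
Gaussian smoothing (cf.\ \cite{Z24}). Conditioning on the eliminated columns is
familiar from the study of random inputs (cf.\ \cite{YC97}, \cite{SST06},
\cite[Lemma 3.1]{U26}). See \cite{DGR19} and \cite{U26} on growth factors under
random orthogonal multipliers and \cite{LP26} on products with non-Gaussian
matrices.

\section{Definitions and basic facts}\label{sdef}

\subsection{Matrices and Gaussian vectors}

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm.
$W^{(k)}$ is the leading $k\times k$ block of a matrix $W$, and $M^+$ is the
pseudo-inverse of $M$. For a $d\times n$ matrix $M$ with $d\le n$ write
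\[
 s(M)=\min_{\|{\bf u}\|=1}\|M^T{\bf u}\|
\]
for its least singular value. It is positive exactly when $M$ has rank $d$, and
then $s(M)=1/\|M^+\|$. If $M$ is square, then $s(M)=s(M^T)$.

We call a matrix or a vector {\em Gaussian} if its entries are independent
standard normal variables. $\Prob$ and $\Ex$ denote probability and mean value.
Where we choose a unit vector depending on a random matrix, we do so by a fixed
measurable rule.

\begin{fact}\label{fagauss}
Let ${\bf g}\in\mathbb R^d$ and $H\in\mathbb R^{n\times d}$ be Gaussian. Fix
${\bf y}\ne{\bf 0}$ and a unit vector ${\bf e}$ in $\mathbb R^d$. Then

(a) $\Prob\{|{\bf y}^T{\bf g}|\le x\}\le\sqrt{2/\pi}\;x/\|{\bf y}\|$ for
$x\ge0$, and $\Ex\exp({\bf y}^T{\bf g})=\exp(\|{\bf y}\|^2/2)$,

(b) $\Ex\|{\bf g}\|\le\sqrt d$ and $\Ex\exp(\|{\bf g}\|^2/4)=2^{d/2}$,

(c) $H{\bf e}$ is a Gaussian vector independent of $H(I-{\bf e}{\bf e}^T)$.
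\end{fact}

\begin{proof}
Part (a) holds because ${\bf y}^T{\bf g}$ is centered normal with variance
$\|{\bf y}\|^2$. Part (b) follows from $\Ex g_i^2=1$ and
$\Ex\exp(g_i^2/4)=\sqrt2$. Part (c) holds because uncorrelated jointly normal
variables are independent. \qed
\end{proof}

\subsection{Pivot blocks of GENP and block Gaussian elimination}\label{spiv}

Suppose that the blocks $W^{(1)},\dots,W^{(r)}$ of a matrix $W$ are nonsingular.
For $0<h<k\le r$ write
\[
 W^{(k)}=\begin{pmatrix}B&C\\ D&E\end{pmatrix},\qquad B=W^{(h)},\qquad
 S_{h,k}=E-DB^{-1}C,
\]
and let $S_{0,k}=W^{(k)}$ for $1\le k\le r$. The Schur complement $S_{h,k}$
satisfies
\begin{equation}\label{eqschur}
 (-DB^{-1}~|~I)\;W^{(k)}=(O~|~S_{h,k}).
\end{equation}
Multiply by $(W^{(k)})^{-1}$ on the right and compare the last $k-h$ columns.
This shows that $S_{h,k}$ is nonsingular and that its inverse is the trailing
block of $(W^{(k)})^{-1}$. Hence, for $N=\|W^{(r)}\|$ and
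$N_-=\max_{k\le r}\|(W^{(k)})^{-1}\|$,
\begin{equation}\label{eqpiv}
 \|S_{h,k}^{-1}\|\le N_-\quad{\rm and}\quad\|S_{h,k}\|\le N+N^2N_- .
\end{equation}

Block Gaussian elimination splits $W^{(r)}$ into a leading block and its Schur
complement and treats both recursively. Splitting $S_{h,k}$ after $j-h$ rows and
columns gives $S_{h,j}$ and $S_{j,k}$. For the former this is clear from the
definition. For the latter it holds because there is only one way to clear the
first $j$ entries of a row by subtracting a combination of the first $j$ rows of
$W^{(k)}$. Thus every {\em pivot block} of every such process is one of the
matrices $S_{h,k}$. The pivots of GENP are the scalars $S_{k-1,k}$.

Following \cite[Remark 2]{PQY13}, call elimination {\em locally safe} if the
leading blocks are nonsingular and the bounds (\ref{eqpiv}) are moderate.
Corollary \ref{comain} makes them explicit.

\section{Pivot blocks and singular values of a product (deterministic
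estimates)}\label{sdet}

A pivot block of a product $AH$ is again such a product, and its left factor is
no closer to rank deficiency than $A$ is.

\begin{lemma}\label{leprod}
Let $W=AH$ for $A\in\mathbb R^{m\times n}$, $H\in\mathbb R^{n\times r}$ and
$r\le m\le n$. Let $0\le h<k\le r$, with $W^{(h)}$ nonsingular if $h>0$. Then
$S_{h,k}=MH'$, where $H'$ consists of columns $h+1,\dots,k$ of $H$, the matrix
$M$ depends only on $A$ and the first $h$ columns of $H$, and $s(M)\ge s(A)$.
\end{lemma}

\begin{proof}
By (\ref{eqschur}) we can take $M=ZA$ for the $(k-h)\times m$ matrix
$Z=(-DB^{-1}~|~I~|~O)$, whose first block is absent if $h=0$. Every vector
${\bf u}$ is a subvector of $Z^T{\bf u}$, and so
$\|M^T{\bf u}\|\ge s(A)\|Z^T{\bf u}\|\ge s(A)\|{\bf u}\|$. \qed
\end{proof}

\begin{lemma}\label{letest}
Let $X$ be a square matrix and let ${\bf e}$, ${\bf v}$, ${\bf w}$ be unit
vectors such that $\|X{\bf v}\|=s(X)$ and
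${\bf w}^TX(I-{\bf e}{\bf e}^T)={\bf 0}^T$. Then
$|{\bf w}^TX{\bf e}|\;|{\bf e}^T{\bf v}|\le s(X)$.
\end{lemma}

\begin{proof}
The left-hand side equals $|{\bf w}^TX{\bf v}|\le\|X{\bf v}\|$. \qed
\end{proof}

\noindent Such a vector ${\bf w}$ exists for every ${\bf e}$ because
$X(I-{\bf e}{\bf e}^T)$ is singular.

\section{Elimination with random multipliers}\label{srand}

\subsection{A product with a Gaussian matrix}

\begin{theorem}\label{thprod}
Let $X=MH$, where $M$ is a fixed $d\times n$ matrix of rank $d$ and $H$ is an
$n\times d$ Gaussian matrix. Then, for all $\varepsilon\ge0$ and $t\ge0$,

(i) $\Prob\{s(X)\le\varepsilon\,s(M)\}\le2.35\,\varepsilon\sqrt d$,

(ii) $\Prob\{\|X\|\ge t\,\|M\|\}\le2^d\exp(-t^2/8)$.
\end{theorem}

\begin{proof}
Let ${\bf g}\in\mathbb R^d$ be a Gaussian vector independent of $H$ and write
${\bf e}={\bf g}/\|{\bf g}\|$.

(i) Scale $M$ so that $s(M)=1$. In Lemma \ref{letest} choose ${\bf v}$ as a
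function of $X$ and ${\bf w}$ as a function of $X(I-{\bf e}{\bf e}^T)$. The
lemma says that
\[
 |\gamma|\,|\eta|\le s(X)\,\|{\bf g}\|\quad{\rm for}\quad
 \gamma={\bf v}^T{\bf g},\quad \eta=(M^T{\bf w})^TH{\bf e}.
\]
Given $H$, the variable $\gamma$ is standard normal, and so it is independent of
$s(X)$. Given ${\bf g}$ and $H(I-{\bf e}{\bf e}^T)$, the vector $M^T{\bf w}$ is
fixed and has norm at least 1, while $H{\bf e}$ is Gaussian. Therefore Fact
\ref{fagauss} gives
\[
 \Prob\{s(X)\le\varepsilon\}\;\Prob\{|\gamma|\ge\tfrac34\}
 \le\Prob\{|\eta|\le\tfrac43\varepsilon\|{\bf g}\|\}
 \le\tfrac43\sqrt{2/\pi}\;\varepsilon\,\Ex\|{\bf g}\|
 \le1.064\,\varepsilon\sqrt d .
\]
Divide by $\Prob\{|\gamma|\ge\frac34\}>0.453$.

(ii) Scale $M$ so that $\|M\|=1$. Choose a unit vector ${\bf u}$, depending on
$X$, with $\|X^T{\bf u}\|=\|X\|$. Let ${\bf f}$ be the orthogonal projection of
$H{\bf e}$ onto the row space of $M$. Given ${\bf g}$, it is a Gaussian vector
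of this $d$-dimensional space. Moreover
${\bf u}^TX{\bf g}=\|{\bf g}\|\,{\bf u}^TM{\bf f}
\le(\|{\bf g}\|^2+\|{\bf f}\|^2)/2$. Therefore Fact \ref{fagauss} gives
\[
 \Ex\exp(\|X\|^2/8)=\Ex\exp({\bf u}^TX{\bf g}/2)
 \le\Ex\exp\big((\|{\bf g}\|^2+\|{\bf f}\|^2)/4\big)=2^d .
\]
Apply Markov's inequality. \qed
\end{proof}

\subsection{GENP and block elimination with Gaussian multipliers}

\begin{theorem}\label{thmain}
Let $A$ be an $m\times n$ matrix of full rank and let $r\le\min\{m,n\}$. Let
$W=AH$ if $m\le n$ or $W=FA$ if $m\ge n$, where $H\in\mathbb R^{n\times r}$ and
$F\in\mathbb R^{r\times m}$ are Gaussian. Then $W^{(1)},\dots,W^{(r)}$ are
nonsingular with probability 1, and for $0\le h<k\le r$ and $t>0$,
\begin{align}
 \Prob\{\|S_{h,k}^{-1}\|\ge t\,\|A^+\|\}&\le2.35\,\sqrt{k-h}\,/\,t,
 \label{eqinv}\\
 \Prob\{\|W^{(k)}\|\ge t\,\|A\|\}&\le2^k\exp(-t^2/8).\label{eqnorm}
\end{align}
\end{theorem}

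\begin{proof}
By transposition we can assume that $W=AH$. For $h=0$ the matrix $M$ of Lemma
\ref{leprod} consists of the first $k$ rows of $A$, and so $\|M\|\le\|A\|$.
Theorem \ref{thprod} gives (\ref{eqnorm}) and, for $\varepsilon=0$, the
nonsingularity of $W^{(k)}$. For any $h$, condition on the first $h$ columns of
$H$. Then $M$ is fixed, $s(M)\ge1/\|A^+\|$, and $H'$ is Gaussian. Theorem
\ref{thprod} with $\varepsilon=1/t$ gives (\ref{eqinv}). \qed
\end{proof}

\begin{corollary}\label{comain}
Under the assumptions of Theorem \ref{thmain}, GENP and block Gaussian
elimination applied to $W$ meet no singular pivot with probability 1 and are
likely to be locally safe. Namely, let $0<\delta<1/2$.

(i) With probability at least $1-2\delta$,
\[
 N\le\sqrt{8\ln(2^r/\delta)}\;\|A\|\quad{\rm and}\quad
 N_-\le2.35\,r^{3/2}\|A^+\|/\delta .
\]
All square leading blocks have condition numbers at most $NN_-$, and all pivot
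blocks satisfy (\ref{eqpiv}).

(ii) With probability at least $1-\delta$, the reciprocals of all pivots of GENP
are at most $2.35\,r\,\|A^+\|/\delta$ in absolute value.
\end{corollary}

\begin{proof}
For part (i) apply (\ref{eqnorm}) with $k=r$, sum (\ref{eqinv}) over $k$ with
$h=0$, and recall Section \ref{spiv}. For part (ii) sum (\ref{eqinv}) over $k$
with $h=k-1$. \qed
\end{proof}

This completes the proof of the theorem of Pan, Qian and Yan.

\begin{remark}
In \cite{PQY13} the theorem is Corollary 8 combined with Remark 3. We take the
side of the multiplier from that remark. The corollary prints the two cases in
the opposite order, which cannot be intended because a tall matrix of full rank
can have a zero first row. Definition 1 of \cite{PQY13} also asks that the first
$k$ columns of $QH$ form a well conditioned matrix of full rank, for a fixed
$m\times n$ matrix $Q$ with orthonormal rows. To see this, pad $H$ to $m$
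Gaussian columns and apply Theorem \ref{thmain} to $Q$. The singular values in
question lie between $s((QH)^{(k)})$ and $\|QH\|$. Finally, to cover the product
$FAH$ with independent square Gaussian multipliers and a nonsingular $A$, apply
the theorem to $A$ and then, given $H$, to $AH$.
\end{remark}

\subsection{Other random multipliers}

If any polynomial bound suffices, then even the vector ${\bf g}$ can be dropped.
Assume only that the columns ${\bf h}_i$ of $H$ are independent and that
${\bf y}^T{\bf h}_i$ has density at most $L$ for every unit vector ${\bf y}$.
Apply Lemma \ref{letest} to the $d$ coordinate vectors ${\bf e}_i$, choosing
${\bf w}_i$ as a function of the columns other than ${\bf h}_i$. Some $i$ has
$|{\bf e}_i^T{\bf v}|\ge1/\sqrt d$, and so (cf.\ \cite{RV08})
\[
 \Prob\{s(MH)\le\varepsilon s(M)\}
 \le\sum_{i=1}^d\Prob\{|{\bf w}_i^TM{\bf h}_i|\le\varepsilon\sqrt d\,s(M)\}
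 \le2L\varepsilon d^{3/2}.
\]
Nonsingularity and (\ref{eqinv}) follow as before, with $2L(k-h)^{3/2}/t$ on the
right. If the entries of $H$ have second moments at most 1, then
$\Ex\|H\|^2\le nr$, and Markov's inequality bounds $N$. Thus local safety does
not depend on orthogonal invariance of the multiplier.

\section{Conclusions}

Every pivot block of $AH$ is the product of unused columns of $H$ and a matrix
whose least singular value is at least that of $A$. One test vector shows that
such a product is unlikely to be nearly singular, and it also bounds the norms
of the leading blocks. This is all that local safety requires. The argument
needs independent columns, and so it does not apply to the circulant multipliers
tested in \cite{PQY13}, for which hard inputs are known \cite{PQY15},
\cite{PZ17}.

\bigskip
\noindent{\bf {\LARGE {Appendix}}}
\appendix

\section{The optimal constant}

The following result is not used above. It replaces $2.35$ by 1 in Theorems
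\ref{thprod} and \ref{thmain} and in Corollary \ref{comain}, and so nothing is
lost against the tail bound for square matrices in \cite{E88} and \cite{CD05}.
The inequality is known, and its constant is optimal
\cite[Corollary 3.3]{H26}. The proofs that we know integrate the joint
eigenvalue density \cite{E88}, \cite{CD05} or the Wishart density
\cite[Lemma A.2]{HC26}, \cite[Theorem 2.1]{H26}. Instead we count level
crossings along a rotation, a device that Kane \cite{K11} applied to polynomial
threshold functions.

\begin{theorem}
Under the assumptions of Theorem \ref{thprod},
$\Prob\{s(X)\le\varepsilon\,s(M)\}\le\varepsilon\sqrt d$.
\end{theorem}

\begin{proof}
Let $s(M)=1$ and fix a unit vector ${\bf e}$. Write ${\bf b}=X{\bf e}$ and
$Y=X(I-{\bf e}{\bf e}^T)$, let ${\bf c}$ be a copy of ${\bf b}$ independent of
$H$, and define
\[
 {\bf b}_\theta={\bf b}\cos\theta+{\bf c}\sin\theta,\qquad
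 X_\theta=Y+{\bf b}_\theta{\bf e}^T,\qquad
 \phi(\theta)=\min\{s(X_\theta),\varepsilon\}.
\]
The pair $({\bf b}_\alpha,{\bf b}_{\alpha+\pi/2})$ is distributed as
$({\bf b},{\bf c})$ and is independent of $Y$. Hence the distribution of
$(\phi(\alpha),\phi(\alpha+\theta))$ does not depend on $\alpha$.

We have $X_\theta X_\theta^T=YY^T+{\bf b}_\theta{\bf b}_\theta^T$, and so the
continuous function $\phi$ has period $\pi$. For $x>0$ and $K=YY^T-x^2I$,
\[
 \det(X_\theta X_\theta^T-x^2I)
 =\det K+{\bf b}_\theta^T\,{\rm adj}(K)\,{\bf b}_\theta
 =a_0+a_1\cos2\theta+a_2\sin2\theta ,
\]
with coefficients free of $\theta$. Unless $x$ is a singular value of $X$, this
function is nonzero at $\theta=0$ and thus has at most two zeros in $[0,\pi)$.
So $\phi$ takes almost every value in $(0,\varepsilon)$ at most twice per
period. Now let $\theta=\pi/q$ for a positive integer $q$. By the intermediate
value theorem,
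\[
 \sum_{j=0}^{q-1}|\phi(j\theta)-\phi((j+1)\theta)|\le2\varepsilon .
\]
By periodicity the descents make up half of this sum. Take mean values, write
$z_+=\max\{z,0\}$, and obtain
\begin{equation}\label{eqdesc}
 \Ex\,(\phi(0)-\phi(\theta))_+/\theta\le\varepsilon/\pi .
\end{equation}

With probability 1 we have $s(X)>0$, by Theorem \ref{thprod}. Choose unit
vectors ${\bf u}$ and ${\bf v}$, depending only on $X$, with
$X^T{\bf u}=s(X){\bf v}$. As $\theta\to0$,
\[
 \phi(\theta)\le\|X_\theta^T{\bf u}\|
 =s(X)+\theta\,({\bf u}^T{\bf c})({\bf v}^T{\bf e})+O(\theta^2).
\]
Let $\chi$ be the indicator of the event $s(X)\le\varepsilon$, on which
$\phi(0)=s(X)$. Let $q\to\infty$ in (\ref{eqdesc}). Fatou's lemma gives
$\Ex[\chi\,(-({\bf u}^T{\bf c})({\bf v}^T{\bf e}))_+]\le\varepsilon/\pi$.
Given $H$, the variable ${\bf u}^T{\bf c}$ is centered normal with variance
$\|M^T{\bf u}\|^2\ge1$, and so its positive and negative parts have means at
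least $1/\sqrt{2\pi}$. Therefore
\[
 \Ex[\chi\,|{\bf v}^T{\bf e}|]\le\sqrt{2/\pi}\;\varepsilon
 \quad\mbox{for every unit vector }{\bf e}.
\]
Substitute ${\bf e}={\bf g}/\|{\bf g}\|$ for an independent Gaussian vector
${\bf g}$, multiply by $\|{\bf g}\|$, and average over ${\bf g}$. Given $H$, the
mean of $|{\bf v}^T{\bf g}|$ is $\sqrt{2/\pi}$. Hence
$\Ex\chi\le\varepsilon\,\Ex\|{\bf g}\|\le\varepsilon\sqrt d$. \qed
\end{proof}

\begin{thebibliography}{PQY15}

\bibitem[CD05]{CD05} Z. Chen, J. J. Dongarra, Condition numbers of Gaussian
random matrices, {\em SIAM J. Matrix Anal. Appl.} {\bf 27}, 603--620, 2005.

\bibitem[DGR19]{DGR19} J. Demmel, L. Grigori, A. Rusciano, An improved analysis
and unified perspective on deterministic and randomized low rank matrix
approximations, arXiv:1910.00223, 2019.

\bibitem[DS01]{DS01} K. R. Davidson, S. J. Szarek, Local operator theory, random
matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces},
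Vol.~I, 317--366, North-Holland, 2001.

\bibitem[E88]{E88} A. Edelman, Eigenvalues and condition numbers of random
matrices, {\em SIAM J. Matrix Anal. Appl.} {\bf 9}, 543--560, 1988.

\bibitem[H26]{H26} C. E. H\"aggblom, Conditional Monte Carlo for the lower tail
of real Wishart minima, arXiv:2612.20596, 2026.

\bibitem[HC26]{HC26} H. He, G. Cheng, The smallest singular value of a random
sign matrix: the Spielman--Teng conjecture, arXiv:2611.32090, 2026.

\bibitem[K11]{K11} D. M. Kane, The Gaussian surface area and noise sensitivity
of degree-$d$ polynomial threshold functions, {\em Comput. Complexity} {\bf 20},
389--412, 2011.

\bibitem[LP26]{LP26} B. Letwin, A. R. Polavarapu, On the smallest singular value
of the product of random and deterministic matrices, arXiv:2607.06785, 2026.

\bibitem[PQY13]{PQY13} V. Y. Pan, G. Qian, X. Yan, Supporting GENP with random
multipliers, arXiv:1312.3805, 2013.

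\bibitem[PQY15]{PQY15} V. Y. Pan, G. Qian, X. Yan, Random multipliers
numerically stabilize Gaussian and block Gaussian elimination: proofs and an
extension to low-rank approximation, {\em Linear Algebra Appl.} {\bf 481},
202--234, 2015.

\bibitem[PZ17]{PZ17} V. Y. Pan, L. Zhao, Numerically safe Gaussian elimination
with no pivoting, {\em Linear Algebra Appl.} {\bf 527}, 349--383, 2017.
Statements are numbered as in arXiv:1501.05385.

\bibitem[RV08]{RV08} M. Rudelson, R. Vershynin, The Littlewood--Offord problem
and invertibility of random matrices, {\em Adv. Math.} {\bf 218}, 600--633,
2008.

\bibitem[SST06]{SST06} A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis
of the condition numbers and growth factors of matrices, {\em SIAM J. Matrix
Anal. Appl.} {\bf 28}, 446--476, 2006.

\bibitem[U26]{U26} J. Urschel, On the growth factor of random matrices,
arXiv:2610.06785, 2026.

\bibitem[YC97]{YC97} M.-C. Yeung, T. F. Chan, Probabilistic analysis of Gaussian
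elimination without pivoting, {\em SIAM J. Matrix Anal. Appl.} {\bf 18},
499--517, 1997.

\bibitem[Z24]{Z24} N. Zhivotovskiy, Dimension-free bounds for sums of
independent matrices and simple tensors via the variational principle,
{\em Electron. J. Probab.} {\bf 29}, 2024.

\end{thebibliography}

\end{document}
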